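# WHAT CONCAVE QUADRATIC CONSTRAINTS CAN EXPRESS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Eliminating auxiliary variables $z$ from a finite system of inequalities leaves the set

$$K=\{x:\ f_1(x,z)\ge 0,\ \ldots,\ f_m(x,z)\ge 0\ \text{ for some } z\}.\tag{1}$$

If the $f_h$ are linear, the sets so obtained are exactly the polyhedra, and this tells us which problems can be posed as linear programs. Kuhn and Tucker [9] extended the multiplier theory of linear programming to concave constraints, with concave quadratics as their example. This paper asks which sets are gained by that extension.

Call $K$ a *concave shadow* if the $f_h$ are polynomials concave on the whole space, and a *quadratic shadow* if they also have degree at most two. For a maximum problem with such data, the region under the graph of the value, as a function of the right sides of the constraints, is a shadow. So is the set of attainable outputs in a vector maximum problem.

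Suppose that near a boundary point $K$ is given by $p\ge0$, where $p$ is an irreducible polynomial with nonzero gradient. The equation $p=0$ may have other real sheets, far from that point. The *outer condition* requires that these sheets lie on the same side as $K$ of every nearby tangent plane. This condition is shown (in section 2) to be necessary for a concave shadow of any degree. It is then shown (in sections 3 and 4) to be locally sufficient for a quadratic shadow, wherever the curvature has locally constant rank. For a convex semialgebraic set in $n$ dimensions, this settles the local question at all boundary points outside a set of dimension at most $n-2$. At these points concave polynomials of high degree can express nothing that concave quadratics cannot.

For a convex body with nonsingular, positively curved boundary $p=0$, the result is global (section 5). *Such a body is a projection of a finite intersection of ellipsoids if, and only if, $p$ does not change sign outside it.* Also, a concave polynomial program with a compact constraint set and negative definite Hessians is equivalent to a quadratic one in more variables.

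For plane bodies with nonsingular boundary the curvature assumption is removed (in section 6). The one further condition is that every tangent have contact of order $2,4,8,\ldots$. The maxima of concave quadratic or polynomial programs with rational data are found (in section 7) to be exactly the real algebraic numbers that are not exceeded by a real conjugate. Finally (in section 8), the obstruction is shown to disappear at points of positive curvature if concavity is demanded only for nonnegative variables.

The question of what a class of convex constraints can express is treated at length by Ben-Tal and Nemirovski [2]. Del Pia and Poskin [4] study systems with a single nonlinear quadratic constraint. Helton and Nie [6], [7] proved that convex bodies with nonsingular, positively curved boundary can be described by linear matrix inequalities with auxiliary variables. Scheiderer showed that second order cones suffice for these bodies [16], and for all closed convex semialgebraic sets in the plane [15]. The theorems below determine when the further step to concave quadratic functions is possible. They form a counterpart to the theorem of Helton and Vinnikov [8], by which the plane regions defined by linear matrix inequalities, without auxiliary variables, are bounded by the *innermost* oval of a maximal nest. Here the boundary must be *outermost*.

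No classification is claimed at singular boundary points, or, when $n\ge3$, at points where the rank of the curvature changes.

NOTATION. An accent denotes transposition. Except in section 8, "concave" means concave on the whole space. Both classes of shadows are closed under finite intersections, vector sums, and affine inverse images. Shadows are closed sets, because a convex polynomial bounded below on a nonempty set defined by concave polynomial inequalities attains its minimum [1]. Two sets *agree near* $S$ if they have the same intersection with some neighborhood of $S$.

From now on $K$ is a closed convex set with interior points in $\mathbb R^n$, $n\ge2$. A boundary point $y^0$ is *nonsingular* if $K$ agrees near $y^0$ with $\{p\ge0\}$, where $p$ is irreducible and $\nabla p(y^0)\neq0$. Given such a point, put

$$V=\{x\in\mathbb R^n:\ p(x)=0,\ \nabla p(x)\ne0\},\qquad \ell_y(x)=\nabla p(y)'(x-y).$$

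The *curvature* at $y$ is the Hessian of $\ell_y$ along the boundary. It is *positive* if it is positive definite.

If $Y$ is a small neighborhood of $y^0$ in the boundary, then

$$K_Y=\{x:\ \ell_y(x)\ge0\ \text{ for all } y\in Y\}$$

contains $K$ and agrees with $K$ near $y^0$. Indeed, if $x\notin K$ is close to $y^0$, its nearest point $y$ in $K$ lies in $Y$, and $\ell_y(x)<0$.

Standard facts of real algebraic geometry [3] are used freely. Among them are Tarski's transfer principle, semialgebraic choice, Puiseux expansion, and the fact that $p$ divides every polynomial vanishing on an $(n-1)$-dimensional set of its real zeros.

## 2. A necessary condition for a concave shadow

OUTER CONDITION. *At a nonsingular boundary point $y^0$, it is required that*

$$\ell_y(x)\ge0\quad\text{for all } x\in V \text{ and all boundary points } y \text{ near } y^0.\tag{2}$$

A consistent system of linear inequalities can be solved in the field of its coefficients. This fails for concave polynomials (see [17]), but there is a substitute. The pairing of conjugates used to obtain it is familiar from the study of rational sums of squares [14].

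LEMMA 1. *Let $f_1,\ldots,f_m$ be concave polynomials in $z$ with coefficients in a subfield $k$ of $\mathbb R$. Suppose that the set $C$ defined by $f_h\ge0$ is not empty, and let $J$ consist of those $h$ for which $f_h$ vanishes throughout $C$. Then*

(a) *some $z^0\in C$ has $f_h(z^0)>0$ for all $h\notin J$;*

(b) *the equations $f_h=0$, $h\in J$, have a real solution $z^1$ such that $k(z^1)$ has odd degree over $k$;*

(c) *these equations still have a real solution after any embedding $k\to\mathbb R$ is applied to their coefficients.*

PROOF. For (a), average points of $C$ at which the separate inequalities are strict.

For $h\in J$ the polynomial $f_h$ vanishes on the affine hull $L$ of $C$. Conversely, let $f_h(z)=0$ for all $h\in J$. By concavity $z^0+\theta(z-z^0)\in C$ for small $\theta>0$, so $z\in L$. Thus $L$ is the set of real solutions of the equations.

Setting $\dim L$ suitable coordinates equal to zero, we obtain a polynomial system over $k$ with exactly one real solution $z^1$. By the transfer principle $z^1$ is algebraic over $k$. Any $k$-embedding of $k(z^1)$ in $\mathbb R$ sends $z^1$ to a real solution, and so is the identity. The remaining $k$-embeddings in $\mathbb C$ occur in complex conjugate pairs. Hence the degree is odd, which proves (b).

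A real polynomial of odd degree has a real root. So every embedding $k\to\mathbb R$ extends to $k(z^1)$, and the image of $z^1$ is the solution required in (c).

THEOREM 1. *In order that $K$ agree with a concave shadow near a nonsingular boundary point $y^0$, it is necessary that the outer condition hold at $y^0$.*

PROOF. Let the shadow be given as in (1). Let $k$ be the countable field generated by the coefficients of $p$ and the $f_h$. Call a point of $V$ *generic* if the only polynomials over $k$ that vanish there are the multiples of $p$. Each of the countably many other polynomials over $k$ vanishes on a nowhere dense part of $V$. So generic points are dense in $V$, and it suffices to prove (2) for generic $x$ and $y$.

For such points there is a $k$-isomorphism $k(y)\to k(x)\subset\mathbb R$ carrying $y$ to $x$. Apply lemma 1 to the polynomials $f_h(y,z)$, with coefficients in $k(y)$. It provides $J$, $z^0$, and a real vector $\bar z$ such that

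$$f_h(y,z^0)>0\quad(h\notin J),\qquad f_h(y,z^0)=f_h(x,\bar z)=0\quad(h\in J).$$

By concavity, an initial part of the segment from $(y,z^0)$ to $(x,\bar z)$ satisfies all the constraints. Hence $y+\theta(x-y)\in K$ for small $\theta>0$, and so $\ell_y(x)\ge0$. This proves theorem 1.

## 3. Lagrange multipliers and sums of squares

Fix a nonsingular boundary point $y^0$, and let $y$ range over the nearby boundary. For a function or vector of functions $a$ on $V$, write

$$\delta a=a-a(y).$$

A family $k_y$ of functions on $V$ will be called *parabolic* at $y^0$ if

$$k_y=\sum_{h=1}^m u_h(y)\,(\delta\varphi_h)^2,\qquad u_h(y)\ge0,\tag{3}$$

for $y$ near $y^0$, with functions $\varphi_h$ that do not depend on $y$. A finite combination of parabolic families, with nonnegative coefficients depending on $y$, is parabolic.

Scheiderer [16] obtains second order cones from an identity like (3) in which the weights depend on both $x$ and $y$. Here they must depend on $y$ alone, and they then serve as Lagrange multipliers. The passage from the identity to a shadow is the usual linearization [5], [10].

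LEMMA 2. *If $\ell_y$ is parabolic at $y^0$, there is a quadratic shadow $C$ with $V\subset C\subset K_Y$, for some neighborhood $Y$ of $y^0$ in the boundary.*

PROOF. Let $L$ be the affine hull of the points $(x,v,w)$ with $x\in V$, $v_h=\varphi_h(x)$, and $w_h=\varphi_h(x)^2$. Let $C$ be the shadow of the constraints

$$(x,v,w)\in L,\qquad w_h-v_h^2\ge0 .$$

Then $V\subset C$. For fixed $y$, identity (3) is an affine relation among the points that span $L$. It therefore holds on $L$, where it reads

$$\ell_y(x)=\sum u_h(y)\,(w_h-v_h^2)+\sum u_h(y)\,\bigl(v_h-\varphi_h(y)\bigr)^2 .$$

Hence $\ell_y\ge0$ on $C$.

LEMMA 3. *Suppose that $\ell_{y^0}$ vanishes on $K$ only at $y^0$. Let $C$ be convex, with $Y\subset C\subset K_Y$. Then, for some polyhedral cone $\Gamma$, the set $C+\Gamma$ contains $K$ and agrees with $K$ near $y^0$.*

PROOF. We may take $Y$ compact. For every vector $\nu$ close to $\nabla p(y^0)$, the function $\nu'x$ has a local minimum on $K$ at a point of $Y$, and this minimum is global. Let $N$ be a polyhedral cone consisting of multiples of such vectors, with $\nabla p(y^0)$ in its interior. Let $\Gamma$ be the dual cone.

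The set $\operatorname{conv}Y+\Gamma$ is closed and convex. A linear function bounded below on it has its gradient in $N$, and so has the same minimum there as on $K$. Thus

$$K\subset\operatorname{conv}Y+\Gamma\subset C+\Gamma .$$

For $y$ in a smaller neighborhood $Y_1$ we have $\nabla p(y)\in N$. Hence $C+\Gamma\subset K_{Y_1}$, which proves the lemma.

Identities (3) will be obtained in the form

$$k_y=(\delta\psi)'P(y)\,\delta\psi,\qquad P(y)\ \text{continuous and positive definite}.\tag{4}$$

This implies (3). After a linear change of $\psi$, we may assume $P(y^0)=I$. Nearby matrices are diagonally dominant, so (4) is a nonnegative combination of the squares of $\delta\psi_i$ and $\delta(\psi_i\pm\psi_j)$.

Two known theorems are needed. In both, $A$ is a finitely generated real algebra and $M$ is its set of *real points*, that is, homomorphisms $A\to\mathbb R$.

(A) (Krivine, Stengle; see [3, section 4.4].) *If $a\in A$ is positive on $M$, then $as_1=1+s_2$ for some sums of squares $s_1,s_2$ in $A$.*

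(B) (Scheiderer [13, corollary 3.17]; see also [11, chap. 9].) *Let $M$ be compact, and let $a\ge0$ on $M$ have finitely many zeros there. If $a$ is a sum of squares in the completed local ring at each zero, then it is a sum of squares in $A$.*

The local hypothesis of (B) holds at a nonsingular point where the Hessian is positive definite, by the formal Morse lemma. It always holds at a nonsingular point of a curve.

Let $R$ be the ring of functions $a/b$ on $V$, where $a$ and $b$ are polynomials and $b$ has no zero on $V$. The real points of $\mathbb R[x,|\nabla p|^{-2}]/(p)$ are just the points of $V$. If a polynomial $a$ is positive on $V$, then (A) gives $a=s_1(1+s_2)/s_1^2$, with $s_1>0$ on $V$. Since $a/b=ab/b^2$, it follows that

(C) *every member of $R$ that is positive on $V$ is a sum of squares in $R$.*

Call a finitely generated subalgebra $A$ of $R$ *admissible* at $y^0$ if its set $M$ of real points is compact and its local ring at $y^0$ is that of the hypersurface $p=0$. Near $y^0$ we may then identify $M$ with $V$.

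Any finite subset of such an algebra can be enlarged to a vector $z$ of generators for which $|z|^2$ is a positive constant $\rho$. To do so, start from generators $z$ and apply (B) to $\rho-|z|^2$ with $\rho$ large.

LEMMA 4. *Let $A$ be admissible at $y^0$, with generators satisfying $|z|^2=\rho$. Let $k_y$ be polynomials in $z$ of bounded degree, with coefficients continuous in $y$. Suppose that $k_y$ and its first derivatives along $V$ vanish at $y$. Suppose also that $k_{y^0}$ is positive on $M$ except at $y^0$, and has positive definite Hessian there. Then $y^0$ has a compact neighborhood $Y$ in the boundary on which* (4) *holds for every sufficiently large $d$, with $\psi$ the vector of all monomials in $z$ of degrees $1,\ldots,d$.*

PROOF. For any $d\ge1$,

$$|\delta z|^2=\frac1d\sum_{j=0}^{d-1}\rho^{-j}|z|^{2j}\,|\delta z|^2=\sum_{|\alpha|<d}\sum_i c_\alpha\,(z^\alpha\,\delta z_i)^2,\qquad c_\alpha>0.\tag{5}$$

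The formal polynomials $z^\alpha\delta z_i$ span all polynomials of degree at most $d$ that vanish at $z(y)$. So the right side of (5) is a positive definite form in $\delta\psi$, with coefficients continuous in $y$.

First let $y=y^0$. For small $\varepsilon>0$, theorem (B) shows that $k_{y^0}-\varepsilon|\delta z|^2$ is a sum of squares in $A$. The functions being squared vanish at $y^0$, so they are linear in $\delta\psi$ if $d$ is large. With (5), this gives

$$k_{y^0}=(\delta\psi)'P^0\,\delta\psi,\qquad P^0\ \text{positive definite}.$$

Take $d$ also at least as large as the degrees of the $k_y$ and of a set of generators for the relations among the $z_i$.

Introduce a variable $w_\alpha$ for each monomial in $\psi$. Then $k_y=\kappa_y(\psi)$, where $\kappa_y(w)$ is affine in $w$ and continuous in $y$. Let $I$ be the space of polynomials of degree at most two in $w$ that vanish when $w=\psi$. It contains the relations $w_{\alpha+\beta}-w_\alpha w_\beta$, and it contains the generating relations among the $z_i$, written linearly in $w$. Thus $I$ generates all relations among the components of $\psi$.

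Since $y^0$ is nonsingular, there are $q_1,\ldots,q_r\in I$ whose gradients form a basis of the normal space to $\psi(V)$ at $\psi(y^0)$. They do so also at nearby points $\psi(y)$. The polynomial

$$q^0(w)=\bigl(w-\psi(y^0)\bigr)'P^0\bigl(w-\psi(y^0)\bigr)-\kappa_{y^0}(w)$$

belongs to $I$. The gradient of $q^0+\kappa_y$ at $\psi(y)$ is normal to $\psi(V)$, and it is zero when $y=y^0$. Hence there are continuous $c_i(y)$, with $c_i(y^0)=0$, such that

$$q^0+\kappa_y-\sum c_i(y)\,q_i$$

vanishes at $\psi(y)$ together with its gradient. This quadratic therefore equals $(w-\psi(y))'P(y)(w-\psi(y))$, where $P$ is continuous and $P(y^0)=P^0$. Substituting $w=\psi$ gives (4) on a compact neighborhood $Y$.

To pass to a larger $d$ with the same $Y$, split off a small multiple of $|\delta z|^2$ from (4) and rewrite it by (5). This completes the proof of lemma 4.

## 4. Sufficiency and the equivalence theorem

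THEOREM 2. *Let $y^0$ be a nonsingular boundary point of positive curvature. In order that $K$ agree near $y^0$ with a quadratic shadow containing $K$, it is sufficient that the outer condition hold at $y^0$.*

PROOF. Take $y^0=0$ and write $\ell=\ell_{y^0}$. By hypothesis $V\subset K_Y$ for some $Y$. The convex set $K_Y$ agrees with $K$ near $0$, so $\ell$ vanishes on it only at $0$. By convexity, for each $\eta>0$ there is a $c>0$ such that

$$\ell(x)\ge c\,|x|\qquad\text{for } x\in V,\ |x|\ge\eta.\tag{6}$$

The set $V$ may be unbounded, so we first make a projective change of variables. Put

$$\tau=\frac1{2+\ell(x)},\qquad \xi=\tau x,\qquad\text{so that}\quad \tau=\tfrac12\bigl(1-\ell(\xi)\bigr).$$

These functions belong to $R$, and $\mathbb R[\xi]$ has the same local ring at $0$ as the hypersurface. Fix $\eta$ so small that the real points of $\mathbb R[\xi]$ with $|\xi|\le\eta$ all come from $Y$.

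By (6), $\xi$ is bounded on $V$, and $\ell(\xi)$ is bounded away from zero on the part of $V$ where $|\xi|\ge\eta$. So, for small $c_1>0$,

$$H=\ell(\xi)+c_1\bigl(\eta^2-|\xi|^2\bigr)$$

is positive on $V$. By (C) we can write

$$H=\sum a_i^2,\qquad 1+\ell(x)=\sum g_j^2,\qquad a_i,g_j\in R.$$

Let $A$ be generated by $\xi$, the $a_i$, and the functions $b_j=\tau g_j$. At a real point of $A$ we have $H\ge0$, which bounds $\xi$ and then the $a_i$. The relation $\sum b_j^2=\tau-\tau^2$ bounds the $b_j$. So $M$ is compact. All the generators lie in the local ring of $\mathbb R[\xi]$ at $0$. Hence $A$ is admissible at $0$, and it has only one real point with $\xi=0$.

If $\ell(\xi)\le0$ at a point of $M$, then $H\ge0$ gives $|\xi|\le\eta$, and the choice of $\eta$ forces $\xi=0$. Thus lemma 4 applies to the functions $k_y=\tau\ell_y$, which are affine in $\xi$. Including $\tau$ and the $b_j$ among the generators, we obtain

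$$\tau\,\ell_y=(\delta\psi)'P(y)\,\delta\psi .$$

It remains to remove the factor $\tau$. Multiply by $1/\tau=1+\sum g_j^2$, and use the identity $\delta b_j-g_j\,\delta\tau=\tau(y)\,\delta g_j$. For any $\varepsilon$ this gives

$$\ell_y=(\delta\psi)'P\,\delta\psi+\sum_j(g_j\,\delta\psi)'P\,(g_j\,\delta\psi)+\varepsilon\sum_j\Bigl[\tau(y)^2(\delta g_j)^2-(\delta b_j-g_j\,\delta\tau)^2\Bigr].$$

For small $\varepsilon>0$ the right side is a positive definite form in the quantities $\delta\psi$, $g_j\,\delta\psi$, $\delta g_j$. The invertible substitution

$$g_j\,\delta\psi=\delta(g_j\psi)-\psi(y)\,\delta g_j$$

turns it into a positive definite form in $\delta\Psi$, where $\Psi$ consists of $\psi$, the $g_j\psi$, and the $g_j$. So $\ell_y$ has the form (4) and is parabolic. Lemmas 2 and 3 complete the proof of theorem 2.

DEFINITION. *A boundary point is* regular *if it is nonsingular and the curvature has constant rank near it.*

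If $K$ is semialgebraic, its boundary lies in the zero set of a polynomial without repeated factors. The boundary points at which that polynomial has nonzero gradient are nonsingular. Among these, the rank of the curvature is locally constant off a nowhere dense semialgebraic set. So the points that are not regular form a set of dimension at most $n-2$.

THEOREM 3 (Equivalence theorem). *Let $S$ be a compact set of regular boundary points of $K$. Then the following statements are equivalent:*

(i) *$K$ agrees near $S$ with a concave shadow;*

(ii) *$K$ agrees near $S$ with a quadratic shadow containing $K$;*

(iii) *the outer condition holds at every point of $S$.*

PROOF. Clearly (ii) implies (i), and (i) implies (iii) by theorem 1. Assume (iii). It suffices to prove (ii) for a single point $y^0$, since finitely many of the resulting shadows can then be intersected.

Let $r$ be the rank of the curvature near $y^0$. If $r=0$, a half space serves. Otherwise, by the constant rank theorem, the nearby boundary points with the same unit normal as $y^0$ form a manifold of dimension $n-1-r$. They are also the nearby points of the convex set $K\cap\{\ell_{y^0}=0\}$. So they fill an open part of an affine space $y^0+N$ of that dimension.

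The polynomial $p$ vanishes on all of $y^0+N$, and its gradient is nonzero on a dense part of this space. By (2), $\ell_y\ge0$ on the whole of $y^0+N$. Hence $\nabla p(y)$ is orthogonal to $N$ for all boundary points $y$ near $y^0$. A derivative of $p$ in a direction from $N$ is therefore divisible by $p$, and so is zero.

Thus $p=\bar p\circ\pi$, where $\pi$ is the projection along $N$. Let $\bar K$ be the closure of $\pi K$. For small $Y$ we have $K\subset\pi^{-1}\bar K\subset K_Y$, so $\pi^{-1}\bar K$ agrees with $K$ near $y^0$. The point $\pi y^0$ is a nonsingular boundary point of $\bar K$. It has positive curvature and satisfies the outer condition. Apply theorem 2 to $\bar K$ and take the inverse image under $\pi$. This proves theorem 3.

*Examples.* Let $a>b\ge1$ be coprime integers, and consider the constraint $t\ge s^{a/b}$ on the interval $1\le s\le2$. The real curve $t^b=s^a$ consists of the points $(r^b,r^a)$. If $a$ is even, it is the graph of a convex function. If $a$ is odd, it falls below every tangent line as $r\to-\infty$. So on this interval $s^6$ and $s^{4/3}$ can be expressed by concave quadratic constraints, while $s^3$ and $s^{3/2}$ cannot be expressed by concave polynomial constraints of any degree.

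The outer condition also fails along a branch of the hyperbola $st=1$, along a circular cone, and along the graph of the production function $t=(s_1s_2)^{1/3}$, $s_1,s_2>0$. No piece of these, however small, bounds a concave shadow.

## 5. Ellipsoids and vector maximum problems

Call $K$ a *nonsingular body* if it is compact and some irreducible polynomial $p$ vanishes on its boundary, with nonzero gradient there. The sign of $p$ is chosen so that $\nabla p$ points inward.

LEMMA 5. *For a nonsingular body, the outer condition holds at all boundary points if, and only if, $p\le0$ outside $K$. In that case there is an algebra $A$, containing the coordinates $x_i$ and admissible at every boundary point, whose real points all lie over $K$. Exactly one of them lies over each boundary point.*

PROOF. Since $K$ is the intersection of its tangent half spaces, the outer condition holds everywhere just when $V\subset K$. The polynomial $p$ changes sign near each point of $V$, so $p\le0$ outside $K$ implies $V\subset K$. Conversely, suppose that $p$ is positive somewhere outside $K$. Then it takes both signs on the connected complement of $K$. Its zeros there form a set of dimension $n-1$, which must meet $V$.

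Now let $V\subset K$. Near the boundary, the only zeros of $p$ are the boundary points. So there is a polytope, with $K$ in its interior, that contains no zero of $p$ outside $K$. By (C), each affine function defining this polytope is a sum of squares in $R$. Adjoin the functions being squared to the $x_i$, and call the resulting algebra $A$.

Its real points form a compact set lying over zeros of $p$ in the polytope, hence over $K$. The adjoined functions lie in the local ring of the hypersurface at each boundary point. This gives the remaining assertions.

THEOREM 4 (Equivalence theorem). *Let $K$ be a nonsingular body whose boundary has positive curvature everywhere. Then the following statements are equivalent:*

(i) *$K$ is a concave shadow;*

(ii) *$K$ is a projection of the intersection of finitely many solid ellipsoids;*

(iii) *$p\le0$ outside $K$.*

PROOF. Statement (ii) implies (i), and (i) implies (iii) by theorem 1 and lemma 5.

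Assume (iii). Take $A$ from lemma 5, with the $x_i$ among its generators. Lemma 4 applies to $k_y=\ell_y$ at every boundary point. Cover the boundary by finitely many of the compact neighborhoods $Y$, and choose one degree $d$ that serves for all of them. In the notation of that lemma, $x$ is part of $w$, and

$$q_y(w)=\ell_y(x)-\bigl(w-\psi(y)\bigr)'P(y)\bigl(w-\psi(y)\bigr)$$

is a strictly concave member of $I$.

The strictly concave members of $I$ form an open convex cone, and the $q_y$ form a compact subset of it. So there are finitely many strictly concave $f_h\in I$ of which every $q_y$ is a nonnegative combination. The sets $f_h\ge0$ are solid ellipsoids.

Their intersection contains $\psi(y)$ for each boundary point $y$, so its projection contains $K$. On the intersection, $\ell_y\ge q_y\ge0$ for every such $y$, so the projection lies in $K$. This proves theorem 4.

*Example.* Perturb $(s^2+t^2-1)(4-s^2-t^2)$ slightly to an irreducible quartic. Its zeros form two nested convex ovals. The region inside the outer oval is a projection of an intersection of ellipsoids. The region inside the inner oval is defined by a linear matrix inequality [8], but it is not a concave shadow.

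VECTOR MAXIMUM PROBLEM. *Given outputs $g_1(x),\ldots,g_q(x)$ and a constraint set $S=\{x: f_h(x)\ge0\}$, find the points of $S$ at which no output can be raised without lowering another* [9]. The case $q=1$ is the ordinary maximum problem.

THEOREM 5. *Let the $f_h$ and $g_k$ be concave polynomials, and let $S$ be compact and not empty. Suppose that each of these polynomials either has degree at most two or has negative definite Hessian throughout $S$. Then*

$$\{(x,v):\ x\in S,\ \ v_k\le g_k(x)\ \text{ for all } k\}$$

*is a quadratic shadow. The problem is therefore equivalent to one with the linear outputs $v_k$ and finitely many concave quadratic constraints.*

PROOF. Let $S_1$ be a compact neighborhood of $S$ on which the definite Hessians remain definite. Let $f$ be one of the polynomials of degree greater than two.

For the set $\{t\le f(x)\}$ we have $p=f(x)-t$. Here $V$ is the graph of $f$, and the outer condition is the tangent inequality for a concave function. Theorem 3 gives a quadratic shadow $C_f$ that contains this set and agrees with it near the graph over $S_1$. By convexity along vertical lines, for $x\in S_1$ we have $(x,t)\in C_f$ just when $t\le f(x)$. If $f$ has degree at most two, take $C_f=\{t\le f(x)\}$.

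The convex set of all $x$ with $(x,0)\in C_{f_h}$ for every $h$ meets $S_1$ exactly in $S$. It therefore equals $S$. Adding the constraints $(x,v_k)\in C_{g_k}$ gives the required shadow.

## 6. Extension to points of zero curvature in the plane

Let $K$ be a nonsingular body in the plane. Its boundary contains no segment, since $p$ is irreducible and not linear. At a boundary point choose coordinates in which $K$ is locally $\{t\ge F(s)\}$, with

$$F(s)=c\,s^e+\cdots,\qquad c>0,\quad e\ge2 .$$

The integer $e$ is the *order of contact* of the tangent.

THEOREM 6 (Equivalence theorem). *A nonsingular body in the plane is a quadratic shadow if, and only if, $p\le0$ outside it and every order of contact is a power of two.*

Powers of two are known to occur in the error bounds of Wang and Pang [18] for convex quadratic systems.

PROOF OF NECESSITY. The condition on $p$ follows from theorem 1 and lemma 5.

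Restrict the quadratic system to the affine hull of its solution set, and discard the constraints that vanish identically there. By lemma 1(a), the remaining constraints can be satisfied strictly. So Lagrange multipliers exist for every attained minimum of a linear function [12, theorem 28.2].

For small $y>0$, let $\zeta(y)$ be a solution lying over the point $(y,F(y))$. It minimizes $t-F(y)-F'(y)(s-y)$, with multipliers $u_h(y)\ge0$. We choose $\zeta$ and the $u_h$ semialgebraically. The Lagrangian is quadratic and has the minimum zero at $\zeta(y)$. Hence

$$t-F(y)-F'(y)(s-y)=\sum u_h(y)f_h(\zeta)+\sum u_h(y)\,Q_h\bigl(\zeta-\zeta(y)\bigr),$$

where $-Q_h$ is the quadratic part of $f_h$.

On a small interval $0<y<y_1$, each $u_h$ is either zero throughout or positive throughout. In the second case $f_h(\zeta(y))$ is zero throughout. Put $\zeta=\zeta(s)$, and write each $Q_h$ as a sum of squares. After renumbering, we obtain

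$$F(s)-F(y)-F'(y)(s-y)=\sum u_h(y)\bigl(\varphi_h(s)-\varphi_h(y)\bigr)^2$$

for small positive $s$ and $y$, with $u_h>0$ and with nonconstant semialgebraic $\varphi_h$.

Apart from its constant term, the Puiseux series of $\varphi_h$ begins with a nonzero exponent. Put $s=\lambda y$, divide by $y^e$, and let $y\to0$. No cancellation can occur among the terms on the right, so

$$c\,(\lambda^e-e\lambda+e-1)=\sum_{a\ne0}\omega_a(\lambda^a-1)^2\qquad\text{for all }\lambda>0 .$$

Here $\omega_a\ge0$, and only finitely many $\omega_a$ are positive.

For $b\neq0$, the coefficient of $\lambda^b$ on the right is $\omega_{b/2}-2\omega_b$. Taking $b=1$ gives $\omega_1>0$. If $a\ge1$, $\omega_a>0$, and $2a\ne e$, then taking $b=2a$ gives $\omega_{2a}>0$. The doubling must stop, so $e$ is a power of two.

PROOF OF SUFFICIENCY. Take $A$ and its real points $M$ from lemma 5. Fix a boundary point $y^0$, with coordinates $s,t$ as above. For $a\in A$, put

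$$D_ya=\delta a-\frac{da}{ds}(y)\,\delta s,$$

the derivative being taken along the boundary. Then $\ell_y$ is a positive multiple of $D_yt$, and

$$D_y(a^2)=(\delta a)^2+2a(y)\,D_ya.\tag{7}$$

Say that $a\in A$ has *type* $e$ if it is positive on $M$ except at $y^0$, where it vanishes to order $e$. We show by induction that $D_ya$ is parabolic whenever $a$ has type $e=2,4,8,\ldots$. For $e=2$ this is lemma 4.

Let $e\ge4$. Put $\sigma=|z-z(y^0)|^2$, where $z$ is a vector of generators that includes $s$. Then $\sigma$ has type $2$. The quotient $r=a/\sigma^{e/2}$ extends to a positive continuous function on $M$, analytic near $y^0$.

Choose $c_0=\alpha+\beta s+\gamma\sigma$ with the same value and first derivative as $\sqrt r$ at $y^0$. Take $\gamma$ so large that $c_0>0$ on $M$. Then $\log(c_0/\sqrt r)$ is at most a constant multiple of $\sigma$ on $M$. So, for $\gamma_1>\max\sigma$ and a large integer $N$,

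$$c_1=c_0\,(1-\sigma/\gamma_1)^N$$

satisfies $0<c_1\le\sqrt r$ on $M$, with equality exactly at $y^0$.

Now $\varphi=c_1\sigma^{e/4}$ has type $e/2$. The difference $a-\varphi^2$ is positive on $M$ except at $y^0$, where it vanishes to order greater than $e$. By (B),

$$a=\varphi^2+g_1^2+\cdots+g_j^2,$$

and each $g_i$ vanishes at $y^0$ to order greater than $e/2$. For small $\varepsilon>0$, all the functions $\varphi\pm\varepsilon g_i$ have type $e/2$. By (7),

$$D_ya=(\delta\varphi)^2+\sum_i(\delta g_i)^2+\sum_i\sum_\pm\Bigl(\frac{\varphi(y)}j\pm\frac{g_i(y)}\varepsilon\Bigr)D_y(\varphi\pm\varepsilon g_i).$$

The coefficients in the last sum are nonnegative for $y$ near $y^0$. This completes the induction.

Taking $a=t$, we find that $\ell_y$ is parabolic at each boundary point. By lemma 2 there are quadratic shadows $C$ with $V\subset C\subset K_Y$, for finitely many neighborhoods $Y$ that cover the boundary. Each of them contains $K$, and their intersection is $K$. This completes the proof of theorem 6.

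Thus $s^6+t^6\le1$ is a concave shadow but not a quadratic one. Its four points of zero curvature show that the regularity assumption in theorem 3 cannot simply be omitted.

## 7. Problems with rational data

A linear program with rational data has a rational value. The corresponding fact for concave polynomial programs is an outer condition in dimension zero.

THEOREM 7 (Equivalence theorem). *For a real number $v$, the following statements are equivalent:*

(i) *$v$ is the maximum of a concave polynomial under finitely many concave polynomial constraints, all with rational coefficients;*

(ii) *$v$ is the maximum of a linear function under finitely many concave quadratic constraints, all with rational coefficients;*

(iii) *$v$ is algebraic and is the largest real root of its minimal polynomial.*

PROOF. Clearly (ii) implies (i). Assume (i), with objective $g$ and constraints $f_h\ge0$. By the transfer principle $v$ is algebraic. Let $\bar v$ be a real conjugate of $v$.

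Apply lemma 1 over $\mathbb Q(v)$ to the system $f_h\ge0$, $g-v\ge0$. The last polynomial vanishes at every solution. So we obtain a maximizing point $z^0$ and a real point $\bar z$ such that $g(\bar z)=\bar v$ and every constraint active at $z^0$ vanishes at $\bar z$. For small $\theta>0$, the point $z^0+\theta(\bar z-z^0)$ satisfies $f_h\ge0$ for all $h$, and the value of $g$ there is at least $v+\theta(\bar v-v)$. Hence $\bar v\le v$.

Assume (iii). Let $\mu(T)$ be the minimal polynomial. We may suppose that its degree $d$ is at least two. Write

$$B=\mathbb R[T]/(\mu)=\mathbb R\times B_1,$$

where the first factor is evaluation at $v$ and $B_1$ is a product of copies of $\mathbb R$ and $\mathbb C$. Through $w_i=T^i$, identify $B$ with the affine functions of $w=(w_1,\ldots,w_{d-1})$. Then $B_1$ consists of the affine functions that vanish at $w^0=(v,\ldots,v^{d-1})$.

The element $v-T$ lies in $B_1$ and is positive in each real factor. It is therefore a sum of squares of elements $a_i$ that span $B_1$. Namely, take a square root in each factor, and add $1^2+(\sqrt{-1})^2=0$ in each complex factor. So

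$$q(w)=v-w_1-\sum a_i(w)^2$$

is strictly concave. It belongs to the space $I$ of polynomials of degree at most two that become zero in $B$.

The space $I$ is defined by rational linear equations. Hence $q$ is a positive combination of finitely many rational, strictly concave $f_h\in I$. All the $f_h$ vanish at $w^0$, and the constraints $f_h\ge0$ imply $q\ge0$, so $w_1\le v$. Thus $v$ is the maximum of $w_1$. This proves theorem 7.

For example, $\sqrt2$ and $-\sqrt[3]2$ are maxima of such programs, while $-\sqrt2$ and $\sqrt3-\sqrt2$ are not.

## 8. Constraints concave only for nonnegative variables

Kuhn and Tucker [9] require concavity only where the variables are nonnegative. For quadratics this is the same as concavity everywhere. In higher degree it is not, and the proof of theorem 1 then fails, since the conjugate point may leave the region of concavity. One cubic constraint is enough to show the difference.

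Call a set a *cubic shadow* if it is defined as in (1) by concave quadratic constraints together with constraints of the form

$$w-v^3\ge0,\qquad v\ge0 .$$

THEOREM 8. *Near any nonsingular boundary point of positive curvature, $K$ agrees with a cubic shadow containing $K$. Consequently every nonsingular body of positive curvature is a cubic shadow, whether or not the outer condition holds.*

PROOF. Let $\psi$ be the vector of monomials in $x$ of degrees $1,\ldots,\deg p$, and put $w^0=\psi(y^0)$. As in lemma 4, there are polynomials $q_1,\ldots,q_r$ of degree at most two that vanish on $\psi(V)$ and whose gradients form a basis of the normal space near $w^0$.

Let $q_0$ be the linear combination of them whose gradient at $w^0$ is that of $-\ell_{y^0}$. Since the curvature is positive, the quadratic part of $q_0$ is positive definite on the tangent space. Let $\lambda_j$ be the first order Taylor polynomial of $q_j$ at $w^0$. For large $\gamma$ the cubic

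$$G=q_0+\gamma\sum\lambda_jq_j$$

has positive definite Hessian at $w^0$, and it has the same gradient there as $q_0$. For small $\varepsilon>0$ the cubics $G\pm\varepsilon q_j$ also have positive definite Hessians at $w^0$. They all vanish on $\psi(V)$.

Expand one of these cubics about $w^0$, and write its terms of degree three as $\sum\mu_i^3$, with $\mu_i$ linear in $w-w^0$. For small $\eta>0$, subtracting $\sum(\mu_i+\eta)^3$ leaves a convex quadratic. Choose a box about $w^0$ on which all the $\mu_i+\eta$ are positive. On this box the cubics are convex, and the inequalities $G\pm\varepsilon q_j\le0$ can be written in the permitted form. Let $C$ be the projection to $x$ of the set they define in the box.

For $y$ near $y^0$ we have $y\in C$. Moreover, the gradient of $-\ell_y$ is a convex combination of the gradients of the $G\pm\varepsilon q_j$ at $\psi(y)$. By convexity, $\ell_y\ge0$ on $C$. Lemma 3 now gives the first assertion. Intersecting finitely many such shadows gives the second.
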